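# One prior for all sample sizes: maxisets of Bayesian procedures under general losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a Bayesian procedure, with a prior that does not depend on the sample size, can have a maxiset as large as that of a given estimator. We consider i.i.d. models with positive densities, and losses that are powers of an arbitrary pseudo-distance.

We first prove that, in a model which is compact for total variation, confidence sets given at the dyadic sample sizes are also credible sets for one prior. This holds uniformly in the sample size and in the true parameter, with error probabilities raised to a fixed power. It follows that every regular rate attained uniformly by an estimator is a posterior contraction rate for a fixed prior, with no logarithmic loss and for countably many losses at once. No entropy bound is assumed, and the loss need not be comparable with the Hellinger distance.

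In σ-compact models whose likelihood ratios satisfy a continuity condition, we deduce that for a given lower semicontinuous loss and regular rate, the maxisets of countably many procedures all lie in the maxiset of one prior. In white noise, this holds with no restriction on the signal for each $\mathbb L_p$ loss with $2\le p\le\infty$. The priors come from a fixed point theorem and are not explicit.

*Key words and phrases:* maxiset, complete class, posterior contraction, confidence set, general loss.

## 1 Introduction

The purpose of this paper is to find out what a statistician gives up, from the maxiset point of view, by committing to one prior and using Bayes' formula at every sample size.

Recall that a procedure $\hat q_n$ for estimating a quantity $q(\theta)$, a loss $d^r$ and a rate $\alpha_n$ determine the **maxiset**

$$MS(\hat q_n,d^r,\alpha_n^r)=\Big\{\theta\in\Theta:\ \sup_n\ \alpha_n^{-r}\,\mathbb E_\theta\, d(\hat q_n,q(\theta))^r<\infty\Big\};$$

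see [Kerkyacharian and Picard, 2002]. This notion was used by [Autin et al., 2004] to choose among priors on wavelet coefficients under the $\mathbb L_2$ loss. They found that a classical fixed prior performs poorly, that some priors depending on the noise level match thresholding, and that tree rules do better still. They also raised the question of a largest maxiset. It is natural to ask whether the Bayesian rules are beaten because of the priors that were tried or because they are Bayesian, and what happens under other losses.

For one sample size, the complete class theorem of [Wald, 1950] settles the matter. However, its priors change with $n$, and mixing them gives no guarantee: a component designed for one sample size may dominate the posterior at another.

For fixed priors, the general theory rests on tests and prior mass ([Schwartz, 1965], [Ghosal et al., 2000]). Under entropy conditions it yields optimal rates in the Hellinger distance, or in $\mathbb L_2$ for white noise; see also [Zhao, 2000]. Other losses are harder. [Hoffmann et al., 2015] showed that the testing method can be intrinsically suboptimal for them, and gave sufficient conditions for priors depending on $n$ to succeed. Rates in $\mathbb L_p$ and in supremum norm have been obtained for particular priors and models, for instance by [Giné and Nickl, 2011], [Castillo, 2014] and [Agapiou et al., 2025]. For functionals, [Ritov et al., 2014] gave examples in which simple estimators succeed and natural priors fail. To our knowledge, no general theorem provides a fixed prior with the right rate under an arbitrary loss.

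We prove such a theorem for i.i.d. observations with positive densities. The main step, in section 3, involves no loss at all: in a compact model, confidence sets at all dyadic sample sizes can be made credible by one prior. Section 4 deduces that, in such a model, a fixed prior attains any regular rate that an estimator attains uniformly. Section 5 passes to whole maxisets in σ-compact models, under two continuity assumptions. Section 6 returns to white noise.

At one sample size, fixed point arguments linking credibility and coverage were used by [Müller and Norets, 2016] and [Duanmu et al., 2023]. Our difficulty is to satisfy the constraints of infinitely many sample sizes without paying for their number. We borrow the idea of moving mass at every scale from the construction of doubling measures in [Vol'berg and Konyagin, 1988]. Here there is no doubling property, and the transfers are made through the sample space.

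Our priors depend on the procedures to be matched, on the loss and on the rate. We do not claim that one prior reproduces an adaptive procedure for a continuum of rates simultaneously.

## 2 Model, maxiset of a prior

### 2.1 Model

Let $\mu$ be a σ-finite measure on $\mathcal X$, and let $\{p_\theta,\ \theta\in\Theta\}$ be distinct **positive** probability densities, jointly measurable in $(\theta,x)$. We give $\Theta$ the distance $\|p_\theta-p_{\theta'}\|_1$, and all topological terms refer to it.

We observe $X^n=(X_1,\dots,X_n)$, i.i.d. with density $p_\theta$, and write $p_\theta^n$ for the joint density. For a finite measure $\nu$ on $\Theta$ we set $p^n_\nu=\int p^n_\theta\,d\nu(\theta)$ and $\nu(F)=\int F\,d\nu$. A prior $\Pi$ never depends on $n$, and $\Pi(\cdot\mid X^n)$ is its posterior.

The quantity of interest $q(\theta)$ lies in a pseudo-metric space $(\mathcal Q,d)$. An estimator $\hat q_n$ is a function of $X^n$ with values in $\mathcal Q$, such that $d(\hat q_n,y)$ is measurable for every $y$. The loss is $d^r$, with $r>0$.

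### 2.2 Rates, maxisets and confidence sets

**Definition 1.** *A **rate** is a positive non increasing sequence $\alpha_n$ tending to $0$. It is **regular** if $\sup_n\alpha_n/\alpha_{2n}<\infty$.*

Rates of polynomial or logarithmic order are regular. For a regular rate there are $A,a>0$ such that

$$\alpha_m\le A(n/m)^a\alpha_n,\qquad 1\le m\le n.\tag{1}$$

**Definition 2.** *The **risk of a prior** $\Pi$ is*

$$R_n(\Pi,\theta)=\mathbb E_\theta\int d(q(\theta'),q(\theta))^r\,\Pi(d\theta'\mid X^n),$$

*and its **maxiset** is $MS(\Pi,d^r,\alpha_n^r)=\{\theta:\ \sup_n\alpha_n^{-r}R_n(\Pi,\theta)<\infty\}$.*

**Remark:** On this set the whole posterior contracts at rate $\alpha_n$, and the usual Bayes rules converge at that rate. Indeed, by the triangle inequality, a minimizer of the posterior expected loss has risk at most $2^{r+1}R_n(\Pi,\theta)$. When $d$ is a norm and $r\ge1$, the posterior mean has risk at most $R_n(\Pi,\theta)$, by Jensen's inequality. $\diamond$

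**Definition 3.** *A **confidence system** is a family of random sets*

$$C_{jk}=\{\theta\in\Theta:\ H_{jk}(\theta,X^{2^j})\le0\},\qquad j\ge0,\ k\ge1,$$

*where $H_{jk}$ is continuous in $\theta$ and measurable in the observations, such that*

$$\mathbb P_\theta(\theta\notin C_{jk})\le2^{-24k}\qquad\text{for all }\theta,\ j,\ k.$$

No relation is required between the different sets, and their diameters may be random.

## 3 Priors making confidence sets credible

**Theorem 1 (One prior for a confidence system).** *Let $\Theta$ be compact and let $(C_{jk})$ be a confidence system. There is a prior $\Pi$ such that, for all $\theta\in\Theta$, $j\ge0$ and $k\ge1$,*

$$\mathbb P_\theta\Big(\max_{2^j\le n<2^{j+1}}\Pi(\Theta\setminus C_{jk}\mid X^n)>2^{1-k}\Big)\le2^{1-k}.\tag{2}$$

**Remark:** Any prior satisfies (2) on average over $\theta\sim\Pi$, by Doob's maximal inequality. The content of the theorem is that (2) holds at every $\theta$, with a bound free of $j$.

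This would be false for unrelated experiments. Take $\Theta=\{1,\dots,L\}$, and let experiment $j$ report whether $\theta=j$, with error probability $\delta$. The set of parameters that agree with the report has coverage $1-\delta$. Any prior gives mass at most $1/L$ to some $j$. When that $j$ is true, the corresponding set has posterior mass at most $1/(\delta(L-1))$, with probability $1-\delta$. $\diamond$

The theorem will follow from its finite version. We put $\tau_k=2^{-k}$ and $\delta_k=2^{-24k}$.

**Proposition 1.** *Let $\Theta$ be finite, let $(C_{jk})$ be a confidence system, and let $J\ge1$ and $\Lambda>0$. There is a prior $\Pi$ such that, for all $\theta$, $0\le j\le J$ and $1\le k\le J$,*

$$\mathbb P_\theta\Big(\max_{2^j\le n<2^{j+1}}\Pi(\Theta\setminus C_{jk}\mid X^n)\ge2\tau_k\Big)\le2\tau_k+\Lambda^{-1}.$$

Let us describe the proof, which occupies sections 3.1 to 3.3. A parameter at which the conclusion fails asks for prior mass. The mass is supplied by parameters that the confidence set excludes, and transfers at level $j$ run at speed $2^{j/8}$. We take a prior for which all transfers balance. Transfers at levels up to $j$ remove too little mass to cancel an unmet demand at level $j$. Transfers at higher levels are faster, but they hardly affect the law of the first $2^{j+1}$ observations.

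### 3.1 Transfers at one level

Fix a prior $\Pi$ on the finite set $\Theta$ and a pair $(j,k)$, and write $\tau=\tau_k$. Let $\Omega$ be the disjoint union of the spaces $(\mathcal X^n,\mu^{\otimes n})$ for $2^j\le n<2^{j+1}$. Unmarked integrals are over $\Omega$. Set

$$\pi_n=\Pi(\Theta\setminus C_{jk}\mid x^n),\qquad h(v)=\min\{1,(v/\tau-1)_+\},$$

and define on $\Omega$

$$s(x^n)=h(\pi_n)\prod_{2^j\le l<n}(1-h(\pi_l)),\qquad u_\theta(x^n)=s(x^n)\,p^n_\theta(x^n).$$

The weights $s$ describe a randomized stopping time. Their sum along a sample path is $1-\prod_n(1-h(\pi_n))$. This sum is at most $1$, and it equals $1$ if some $\pi_n\ge2\tau$. Hence

$$\beta(\theta):=\int u_\theta\ \ge\ \mathbb P_\theta\big(\max_n\pi_n\ge2\tau\big),\tag{3}$$

and, for any function $G\ge0$ of the first $2^j$ observations,

$$\int G\,u_\theta\le\mathbb E_\theta G.\tag{4}$$

Define the demand $D$, the individual supplies $c_\theta$ and the total supply $b$ by

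$$D(\theta)=\Lambda(\beta(\theta)-2\tau)_+,\qquad c_\theta=\Pi(\theta)\,I\{\theta\notin C_{jk}\}\,u_\theta,\qquad b=\sum_\theta c_\theta.$$

Since $s(x^n)>0$ forces $\pi_n>\tau$, Bayes' formula gives

$$b\ge\tau\sum_\theta\Pi(\theta)u_\theta.\tag{5}$$

A **flow** is a family $(g_\theta,e_\theta)_{\theta\in\Theta}$ of functions on $\Omega$ satisfying, almost everywhere,

$$0\le g_\theta\le D(\theta)u_\theta,\qquad\int g_\theta\le\tau D(\theta),\qquad0\le e_\theta\le c_\theta,\qquad\sum_\theta g_\theta=\sum_\theta e_\theta.\tag{6}$$

The masses received and emitted by $\theta$ are $\nu^+(\theta)=\int g_\theta$ and $\nu^-(\theta)=\int e_\theta$. The measures $\nu^+$ and $\nu^-$ have the same total mass, called the value of the flow. By (4),

$$\nu^-(\theta)\le\delta_k\Pi(\theta).\tag{7}$$

If $(g_\theta)$ satisfies the first two constraints in (6) and $\sum g_\theta\le b$, it can be completed into a flow by taking $e_\theta=c_\theta\sum_{\theta'}g_{\theta'}/b$, with $0/0=0$.

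Flows form a nonempty, convex and weakly compact subset of a finite power of $\mathbb L_1(\Omega)$. So flows of maximal value exist. We call a flow **complete** if $\nu^+=\tau D$.

A **test function of level $j$** is a function $\phi(\theta)=\mathbb E_\theta\psi(X^{2^{j+1}})$ with $0\le\psi\le1$. It is also a test function of every higher level.

**Lemma 1.** *If a maximal flow is not complete, there is a test function $\phi$ of level $j$ such that*

$$\nu^+(\phi^2)\ge\tau^3\,\Pi(\phi)>0.$$

**Proof of the lemma:** We use the augmenting path argument of [Ford and Fulkerson, 1956]. Choose $\theta_0$ with $\nu^+(\theta_0)<\tau D(\theta_0)$. Put $A_\theta=\{g_\theta<D(\theta)u_\theta\}$, and write $\theta\to\theta'$ if $A_\theta\cap\{g_{\theta'}>0\}$ has positive measure. Let $S$ consist of $\theta_0$ and all points reachable from it, and let $A=\bigcup_{\theta\in S}A_\theta$.

We claim that $\sum g_\theta=b$ almost everywhere on $A$. Otherwise, there is a path $\theta_0\to\dots\to\theta_l$ of distinct points such that $A_{\theta_l}\cap\{\sum g_\theta<b\}$ has positive measure. We can then choose functions $z_0,\dots,z_l\ge0$, with the same small positive integral, such that

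$$z_i\le D(\theta_i)u_{\theta_i}-g_{\theta_i}\quad(i\le l),\qquad z_i\le g_{\theta_{i+1}}\quad(i<l),\qquad z_l\le b-\sum_\theta g_\theta.$$

Replace $g_{\theta_i}$ by $g_{\theta_i}+z_i-z_{i-1}$, where $z_{-1}=0$. Only the integral of $g_{\theta_0}$ changes, and $\sum g_\theta$ increases by $z_l$. This gives a flow of larger value, so the claim holds.

Set $\phi(\theta)=\int_Au_\theta$. It is the test function associated with $\psi=\sum_ns(X^n)I\{X^n\in A\}$.

If $\theta\in S$, then $D(\theta)>0$, and so $\beta(\theta)>2\tau$. Moreover $g_\theta=D(\theta)u_\theta$ outside $A$, which gives $\int_{\Omega\setminus A}u_\theta\le\tau$. Thus $\phi>\tau$ on $S$. If $\theta\notin S$, then $g_\theta=0$ almost everywhere on $A$. Using the claim and (5),

$$\nu^+(\phi^2)\ge\tau^2\sum_{\theta\in S}\int_Ag_\theta=\tau^2\int_Ab\ge\tau^3\,\Pi(\phi).$$

Finally, the $u_\theta$ are all positive on the same set, and $\phi(\theta_0)>0$. Hence $\phi>0$ everywhere. $\square$

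### 3.2 A balanced prior

We now index the flows by $(j,k)$.

**Lemma 2.** *There are a prior $\Pi$ and maximal flows for this prior such that*

$$\sum_{j=0}^J\sum_{k=1}^J2^{j/8}\,8^k\,(\nu^+_{jk}-\nu^-_{jk})=0.\tag{8}$$

**Proof of the lemma:** Let $W=\sum_{j,k}2^{j/8}8^k$. Associate with $\Pi$ the set of vectors

$$\Pi+W^{-1}\sum_{j,k}2^{j/8}8^k(\nu^+_{jk}-\nu^-_{jk})$$

obtained from all choices of maximal flows. This set is nonempty and convex, and by (7) it consists of probability vectors. By the fixed point theorem of [Kakutani, 1941], it is enough to show that this correspondence has a closed graph.

Fix $(j,k)$ and let $\Pi^l\to\Pi$. The densities are positive, so the weights $s$ converge pointwise. By dominated convergence, $u^l_\theta\to u_\theta$ and $c^l_\theta\to c_\theta$ in $\mathbb L_1(\Omega)$, and $D^l\to D$.

On $\mathcal X^n$, flows satisfy $g_\theta\le\Lambda p^n_\theta$ and $e_\theta\le p^n_\theta$. So any sequence of maximal flows for $\Pi^l$ has a weakly convergent subsequence. Its limit satisfies (6) for $\Pi$, and the measures $\nu^\pm$ converge along it.

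It remains to see that the limit is maximal. Take any flow $(g_\theta,e_\theta)$ for $\Pi$. Truncate each $g_\theta$ at $D^l(\theta)u^l_\theta$. Scale the functions down pointwise so that their sum is at most $b^l$. Then scale each one down so that its integral is at most $\tau_kD^l(\theta)$. The result can be completed into a flow for $\Pi^l$, and the value lost is at most

$$\sum_\theta\|D(\theta)u_\theta-D^l(\theta)u_\theta^l\|_1+\|b-b^l\|_1+\sum_\theta|D(\theta)-D^l(\theta)|.$$

This tends to $0$, which proves maximality. $\square$

### 3.3 Interaction between levels

Fix the prior and the flows of Lemma 2. The next lemma is where we use that the observations are i.i.d.

**Lemma 3.** *Let $\phi$ be a test function of level $j$, let $i>j$, and put $m=2^{i-j-1}$. If the flow $(i,k)$ is complete, then*

$$\nu^-_{ik}(\phi^2)-\nu^+_{ik}(\phi^2)\le10\sqrt{k\delta_k}\;m^{-1/4}\,\Pi(\phi)+e^{-14\sqrt m}\,\nu^+_{ik}(\phi^2).$$

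**Proof of the lemma:** Split the first $2^i$ observations into $m$ blocks of length $2^{j+1}$, and let $\hat\phi$ be the average of $\psi$ over these blocks. Put

$$\eta=4\sqrt k\,m^{-1/4},\qquad G=(\hat\phi-\eta)_+^2.$$

The function $G$ does not involve $\theta$. By the last constraint in (6), the quantity to be bounded is $B_1+B_2$, where

$$B_1=\sum_\theta\int\big(\phi(\theta)^2-G\big)e_\theta,\qquad B_2=\sum_\theta\int\big(G-\phi(\theta)^2\big)g_\theta.$$

For $B_1$, the inequality $y^2-z^2\le2y(y-z)$ gives $\phi^2-G\le2\phi\,(\eta+|\hat\phi-\phi|)$. Under $\mathbb P_\theta$, $\hat\phi$ has mean $\phi(\theta)$ and variance at most $1/m$. Using $e_\theta\le c_\theta$, (4) and the Cauchy–Schwarz inequality,

$$B_1\le2\,\Pi(\phi)\Big(\eta\delta_k+\sqrt{\delta_k/m}\Big)\le10\sqrt{k\delta_k}\;m^{-1/4}\,\Pi(\phi).$$

For $B_2$, we have $G-\phi^2\le I\{\hat\phi>\phi+\eta\}$. Let us show that

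$$\mathbb P_\theta\big(\hat\phi>\phi(\theta)+\eta\big)\le(e/\eta)^2\,e^{-m\eta^2}\,\phi(\theta)^2.\tag{9}$$

Write $\phi=\phi(\theta)$ and $y=\phi+\eta$. The probability is zero if $\phi=0$ or $y\ge1$. Otherwise, by [Hoeffding, 1963], it is at most $e^{-m\kappa}$, where

$$\kappa=y\log\frac y\phi+(1-y)\log\frac{1-y}{1-\phi}.$$

We have both $\kappa\ge2\eta^2$ and $\kappa\ge y\log(y/(e\phi))$. The first inequality gives $e^{-m\kappa/2}\le e^{-m\eta^2}$. Since $my\ge m\eta\ge4$, the second gives

$$e^{-m\kappa/2}\le\min(1,e\phi/y)^{my/2}\le(e\phi/\eta)^2.$$

Multiplying the two bounds proves (9).

By completeness, $g_\theta\le D(\theta)u_\theta=2^k\nu^+_{ik}(\theta)u_\theta$. So (4) and (9) yield

$$B_2\le2^k\,\frac{e^2\sqrt m}{16k}\,e^{-16k\sqrt m}\,\nu^+_{ik}(\phi^2)\le e^{-14\sqrt m}\,\nu^+_{ik}(\phi^2).\qquad\square$$

**Proof of Proposition 1:** Put $N^\pm_j=\sum_{k=1}^J8^k\nu^\pm_{jk}$, and note that

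$$\sigma:=\sum_{k\ge1}8^k\sqrt{k\delta_k}\le\sum_{k\ge1}k\,2^{-9k}<\frac1{500}.$$

We prove the following two assertions by downward induction on $j$, starting at $j=J$:

a) $N^+_j(\phi^2)\le\frac12\Pi(\phi)$ for every test function $\phi$ of level $j$;

b) all the flows $(j,k)$ are complete.

Assume both at all levels above $j$, and let $\phi$ be a test function of level $j$. Integrate $\phi^2$ against (8) and discard the mass received at levels below $j$. This gives

$$N_j^+(\phi^2)\le\sum_{i\le j}2^{(i-j)/8}N_i^-(\phi^2)+\sum_{j<i\le J}2^{(i-j)/8}\big(N_i^-(\phi^2)-N_i^+(\phi^2)\big).$$

In the first sum, (7) gives $N^-_i(\phi^2)\le\sigma\Pi(\phi)$. In the second, b) allows us to apply Lemma 3, and a) bounds $N_i^+(\phi^2)$. We obtain

$$N_j^+(\phi^2)\le\Pi(\phi)\Big[\sigma\sum_{l\ge0}2^{-l/8}+10\sigma\sum_{l\ge1}2^{l/8-(l-1)/4}+\frac12\sum_{l\ge1}2^{l/8}e^{-14\cdot2^{(l-1)/2}}\Big].$$

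The three series are smaller than $13$, $14$ and $1/100$ respectively. The bracket is therefore smaller than $153/500+1/200<1/2$, which proves a).

If a flow $(j,k)$ were not complete, Lemma 1 would give a test function of level $j$ with $N_j^+(\phi^2)\ge8^k\tau_k^3\Pi(\phi)=\Pi(\phi)>0$. This contradicts a), so b) holds.

All flows are thus complete. By (7), $\tau_kD(\theta)=\nu^+_{jk}(\theta)\le\delta_k\le\tau_k$. Hence $\beta(\theta)\le2\tau_k+\Lambda^{-1}$, and (3) concludes the proof. $\square$

### 3.4 From finite to compact models

**Proof of Theorem 1:** Take increasing finite sets $\Theta_l$ with dense union. Let $\Pi_l$ be given by Proposition 1 on $\Theta_l$, with $J=\Lambda=l$. Along a subsequence, $\Pi_l$ converges weakly to a prior $\Pi$.

For $M\in\mathbb N$, put $\chi_M=\min\{1,M(H_{jk})_+\}$. As $M$ grows, it increases to the indicator of $\Theta\setminus C_{jk}$. The maps $\theta\mapsto p^n_\theta$ and $\theta\mapsto\chi_M(\theta,\cdot)p^n_\theta$ are continuous from the compact space $\Theta$ into $\mathbb L_1(\mu^{\otimes n})$. So their integrals against $\Pi_l$ converge in $\mathbb L_1$ to their integrals against $\Pi$.

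After a diagonal extraction, the convergence holds almost everywhere for all $n,j,k,M$. Since $p^n_\Pi>0$, letting $M\to\infty$ gives

$$\liminf_l\ \Pi_l(\Theta\setminus C_{jk}\mid X^n)\ge\Pi(\Theta\setminus C_{jk}\mid X^n)\qquad\text{a.e.}$$

Fatou's lemma now gives (2) for $\theta\in\bigcup_l\Theta_l$. The event in (2) does not depend on $\theta$, so its probability is continuous in $\theta$. Hence (2) holds on $\Theta$. $\square$

## 4 When does a fixed prior attain a prescribed rate?

In a compact model, it is enough that some estimator attains the rate. We treat several losses together.

**Theorem 2 (Uniform rates).** *Let $\Theta$ be compact. For $\ell=1,2,\dots$ (finitely or infinitely many), consider a quantity $q_\ell$, a pseudo-distance $d_\ell$, a rate $(\alpha_{\ell,n})_n$ and estimators such that*

$$\sup_\theta\ \mathbb P_\theta\big(d_\ell(\hat q_{\ell,n},q_\ell(\theta))>\alpha_{\ell,n}\big)\le\tfrac14\qquad\text{for all }n.\tag{10}$$

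*Then each $q_\ell$ is continuous, and there is a prior $\Pi$ with support $\Theta$ such that, for all $\theta$, $k\ge\ell$ and $n\ge300k$,*

$$\mathbb E_\theta\,\Pi\Big(\theta':\ d_\ell(q_\ell(\theta'),q_\ell(\theta))>2\alpha_{\ell,\lfloor n/(300k)\rfloor}\ \Big|\ X^n\Big)\le5\cdot2^{-k}.\tag{11}$$

*For each $\ell$ whose rate is regular, and each $r>0$, we also have*

$$\sup_n\ \sup_\theta\ \alpha_{\ell,n}^{-r}\,\mathbb E_\theta\int d_\ell(q_\ell(\theta'),q_\ell(\theta))^r\,\Pi(d\theta'\mid X^n)<\infty.\tag{12}$$

**Proof:** If $\|p_\theta-p_{\theta'}\|_1<1/n$, the two laws of $X^n$ are at total variation distance less than $1/2$. By (10), with positive probability $\hat q_{\ell,n}$ is within $\alpha_{\ell,n}$ of both $q_\ell(\theta)$ and $q_\ell(\theta')$. So $q_\ell$ is continuous.

We add an index $\ell=0$, with $q_0(\theta)=p_\theta$ and $d_0$ the $\mathbb L_1$ distance. A totally bounded family of densities admits a uniformly consistent estimator in this distance ([Yatracos, 1985]). Hence (10) holds for $\ell=0$ with some rate.

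We build a confidence system by the majority vote device of [Nemirovsky and Yudin, 1983]. Put $L=150k$. If $2^j<L$, take $H_{jk}=0$. Otherwise, compute the estimators on $L$ disjoint blocks of length $v=\lfloor2^j/L\rfloor$ among the first $2^j$ observations. Let $C_{jk}$ be the set of $\theta$ such that, for each $\ell\le k$, more than half of the block estimators lie within $\alpha_{\ell,v}$ of $q_\ell(\theta)$.

This set has the form required in Definition 3. Indeed, for each $\ell$ take the $(L/2+1)$-th smallest of the distances, subtract $\alpha_{\ell,v}$, and let $H_{jk}$ be the maximum over $\ell\le k$. Hoeffding's inequality gives

$$\mathbb P_\theta(\theta\notin C_{jk})\le(k+1)e^{-L/8}\le2^{-24k}.$$

Let $\Pi$ be the prior of Theorem 1. Take $n\ge300k$ and $j$ with $2^j\le n<2^{j+1}$, so that $v\ge\lfloor n/(300k)\rfloor\ge1$. Two majorities have a block in common, so $q_\ell(C_{jk})$ has diameter at most $2\alpha_{\ell,v}$. The left side of (11) is therefore at most

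$$\mathbb P_\theta(\theta\notin C_{jk})+\mathbb E_\theta\,\Pi(\Theta\setminus C_{jk}\mid X^n)\le2^{-24k}+4\cdot2^{-k}.$$

This proves (11). Taking $\ell=0$, $k=3$ and $n$ large shows that every ball of $\Theta$ has positive prior mass.

Suppose now that $\alpha_{\ell,n}$ is regular. By (1), there is a constant $B$ such that $Bk^a\alpha_{\ell,n}$ exceeds the radius in (11) when $n\ge300k$, and exceeds the diameter of $q_\ell(\Theta)$ when $n<300k$. So, for all $n$ and all $k\ge\ell$, the expected posterior mass beyond distance $Bk^a\alpha_{\ell,n}$ is at most $5\cdot2^{-k}$. Summing over $k$ gives (12). $\square$

Applying Markov's inequality to nearly minimax estimators, we obtain:

**Corollary 1.** *In a compact model, consider countably many estimation problems whose minimax risks are regular rates. There is one prior whose risk in each problem is at most a constant times the minimax risk, for all $\theta$ and all $n$. The constant depends on the problem.*

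**Remark:** For example, take a Hölder ball of densities on $[0,1]$ that are bounded below by a positive constant. One prior is then rate optimal in supremum norm, in $\mathbb L_1$, at a given point and for $\int p_\theta^2$. The last assertion includes the range of smoothness where this functional cannot be estimated at rate $n^{-1/2}$. $\diamond$

## 5 Bayesian procedures as a complete class for maxisets

A maxiset is usually not compact, and the normalized risk is not bounded on it. We therefore have to combine the priors of Theorem 2. We use the following condition.

**(R)** *For every compact $K\subset\Theta$ there is $\gamma>0$ such that*

$$\lim_{\rho\to0}\ \sup\Big\{\mathbb E_\theta\big(p_\theta(X_1)/p_{\theta'}(X_1)\big)^\gamma:\ \theta,\theta'\in K,\ \|p_\theta-p_{\theta'}\|_1\le\rho\Big\}=1.$$

It holds with $\gamma=1$ in white noise, and for densities lying between two positive constants.

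**Theorem 3 (Complete class).** *Suppose that $\Theta$ is σ-compact, that (R) holds, and that $\theta\mapsto d(y,q(\theta))$ is lower semicontinuous for every $y$. Let $\alpha_n$ be a regular rate and $r>0$. For any countable family of procedures $(\hat q^{(i)}_n)$, there is a prior $\Pi$ such that*

$$\bigcup_iMS(\hat q_n^{(i)},d^r,\alpha_n^r)\subset MS(\Pi,d^r,\alpha_n^r).$$

**Proof:** By Fatou's lemma, each risk is lower semicontinuous in $\theta$. So the sets

$$\Big\{\theta:\ \sup_n\alpha_n^{-r}\,\mathbb E_\theta d(\hat q_n^{(i)},q(\theta))^r\le T\Big\},\qquad T\in\mathbb N,$$

are closed. The union of the maxisets is therefore a countable union of compact sets, on each of which one procedure satisfies (10) with a multiple of $\alpha_n$. The following proposition concludes the proof. $\square$

**Proposition 2.** *Assume (R). Let $K_1,K_2,\dots$ be nonempty compact subsets of $\Theta$. Suppose that, on $K_m$, some estimator of $q$ satisfies (10) with a regular rate $(\alpha_{m,n})_n$. For each $r>0$ there is a prior $\Pi$ such that, for every $m$,*

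$$\sup_n\ \alpha_{m,n}^{-r}R_n(\Pi,\theta)<\infty\qquad\text{for all }\theta\in K_m\setminus(K_1\cup\dots\cup K_{m-1}).$$

We need a uniform form of the argument of [Schwartz, 1965], which is proved in the Appendix.

**Lemma 4.** *Assume (R). Let $K,K'$ be disjoint compact sets, and let $\Gamma$ be a finite measure whose support is compact and contains $K$. For a measure $\nu$ on $K'$ of mass at most $1$, put*

$$V_n(\nu)=\sup_{\theta\in K}\mathbb E_\theta\min(1,p^n_\nu/p^n_\Gamma).$$

*Then $V_n(\nu)\le Ce^{-cn}$, with $C,c>0$ independent of $\nu$ and $n$. Moreover, for each $t>0$, $\sup_nn^tV_n(\nu)\to0$ as $\nu(K')\to0$.*

**Proof of the proposition:** Let $\Pi_m$ be the prior given by Theorem 2 on $K_m$. Put $F_0=\emptyset$ and $F_m=K_1\cup\dots\cup K_m$. The diameter $\Delta_m$ of $q(F_m)$ is finite, because $q$ is continuous on each $K_i$. Define the compact sets

$$K_{m,l}=\{\theta\in K_m:\ \mathrm{dist}(\theta,F_{m-1})\ge1/l\},\qquad l\ge1,$$

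with $K_{1,l}=K_1$. Starting from $\Gamma_0=0$, we choose weights $0<w_{m,l}\le2^{-m-l}$ inductively and set

$$\nu_{m,l}=w_{m,l}\,\Pi_m|_{K_{m,l}},\qquad\Gamma_m=\Gamma_{m-1}+\sum_l\nu_{m,l}.$$

Since $\Pi_m$ has support $K_m$, the measure $\Gamma_m$ has support $F_m$.

By (1), regular rates decrease at most polynomially. For $m\ge2$, Lemma 4 therefore lets us take $w_{m,l}$ so small that

$$\Delta_m^r\sup_{\theta\in F_{m-1}}\mathbb E_\theta\min\big(1,p^n_{\nu_{m,l}}/p^n_{\Gamma_{m-1}}\big)\le2^{-m-l}\min_{i<m}\alpha_{i,n}^r\qquad\text{for all }n.\tag{13}$$

Let $\Pi$ be $\sum_{m,l}\nu_{m,l}$, normalized. Fix $\theta\in K_m\setminus F_{m-1}$. Choose $l$ and an open neighbourhood $U$ of $\theta$ in $F_m$ such that $U\subset K_{m,l}$. We split $R_n(\Pi,\theta)$ according to three parts of the prior.

*The measures $\nu_{m',l'}$ with $m'>m$.* The posterior weight of each is at most $\min(1,p^n_{\nu_{m',l'}}/p^n_{\Gamma_{m'-1}})$, and the loss on its support is at most $\Delta_{m'}^r$. By (13), their total contribution is at most $\alpha_{m,n}^r$.

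*The restriction of $\Gamma_m$ to $F_m\setminus U$.* Lemma 4, with $K=\{\theta\}$ and $\Gamma=\Gamma_m$, shows that its contribution is exponentially small.

*The restriction of $\Gamma_m$ to $U$.* On $U$ we have $w_{m,l}\Pi_m\le\Gamma_m\le\Pi_m$. Distinguishing whether or not $\Pi_m(U\mid X^n)\ge1/2$, we bound its contribution by

$$\frac2{w_{m,l}}\,R_n(\Pi_m,\theta)+\Delta_m^r\,\mathbb P_\theta\big(\Pi_m(K_m\setminus U\mid X^n)>\tfrac12\big).$$

The first term is $O(\alpha_{m,n}^r)$ by (12). The second is exponentially small, by Markov's inequality and Lemma 4 with $\Gamma=\Pi_m$. $\square$

## 6 Application to the white noise model

Consider $X_\epsilon(dt)=f(t)\,dt+\epsilon\,W(dt)$ on $[0,1]$, with $\epsilon=n^{-1/2}$. This observation is the average of $n$ independent copies of the observation at noise level $1$, and it is sufficient for them.

The laws have positive densities $p_f$ with respect to the law of the noise. The topology of section 2.1 is that of $\mathbb L_2$, and $\mathbb E_f(p_f/p_g)=\exp\|f-g\|_2^2$. So (R) holds. For the $\mathbb L_p$ loss, we take signals in $\mathbb L_2\cap\mathbb L_p$ and estimators with values in $\mathbb L_p$.

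**Theorem 4.** *Let $\alpha_n$ be a regular rate, let $r>0$, and let $\mathcal M$ be the union of the maxisets $MS(\hat f_n^{(i)},\|\cdot\|_p^r,\alpha_n^r)$ of countably many procedures.*

1. *If $2\le p\le\infty$, there is a prior $\Pi$ such that $\mathcal M\subsetneq MS(\Pi,\|\cdot\|_p^r,\alpha_n^r)$.*
2. *If $1\le p<2$, there is a prior whose maxiset contains $\mathcal M\cap\bigcup_{s>0}\mathcal B^s_{2,\infty}$, where $\mathcal B^s_{2,\infty}$ denotes the usual Besov space.*

**Proof:** For each $y\in\mathbb L_p$, the map $f\mapsto\|y-f\|_p$ is lower semicontinuous on $\mathbb L_2$. Closed balls of $\mathcal B^s_{2,\infty}$ are compact in $\mathbb L_2$. The second point is therefore Theorem 3 with $\Theta=\bigcup_{s>0}\mathcal B^s_{2,\infty}$.

Let $p\ge2$. For one procedure $\hat f_n$ and $T\in\mathbb N$, consider

$$K=\Big\{f\in\mathbb L_2:\ \|f\|_2\le T,\ \ \mathbb E_f\|\hat f_n-f\|_p^r\le T\alpha_n^r\ \text{ for all }n\Big\}.$$

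This set is contained in $\mathbb L_p$, and it is closed in $\mathbb L_2$ by Fatou's lemma. Let us show that it is totally bounded.

Given $\rho>0$, choose $n$ so large that the event $E_f=\{\|\hat f_n-f\|_p<\rho/2\}$ has $\mathbb P_f$-probability at least $1/2$ for all $f\in K$. By the Cauchy–Schwarz inequality, $\mathbb P_0(E_f)\ge\frac14e^{-nT^2}$. Since $\|\cdot\|_2\le\|\cdot\|_p$, these events are disjoint for points that are $\rho$-separated in $\mathbb L_2$. There are thus at most $4e^{nT^2}$ such points.

So $K$ is compact, and $\mathcal M$ is σ-compact in $\mathbb L_2$. It follows that $\mathcal M\ne\mathbb L_p$. Otherwise, by Baire's theorem, some ball of $\mathbb L_p$ would be relatively compact in $\mathbb L_2$, which the Rademacher functions rule out.

Choose $f_0\in\mathbb L_p\setminus\mathcal M$ and add the constant estimator $f_0$ to the family. Theorem 3 with $\Theta=\mathcal M\cup\{f_0\}$ gives the first point. $\square$

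**Remark:** For a given regular rate and $2\le p\le\infty$, there is consequently no largest maxiset, and every maxiset is strictly contained in that of a fixed prior. This applies in particular to the thresholding and tree rules of [Autin et al., 2004]. The advantage of tree rules found there is due to the priors considered, and a suitable fixed prior reverses it at any given regular rate. $\diamond$

## 7 Appendix

**Proof of Lemma 4:** We may assume that $K$ and $K'$ are nonempty. Let $\rho>0$ be their distance in total variation. Cover each of them by finitely many total variation balls of radius $\rho/4$, with centres $\theta_i\in K$ and $\theta'_l\in K'$. Choose sets $E_{il}$ with $P_{\theta_i}(E_{il})-P_{\theta'_l}(E_{il})\ge\rho$.

Let $A_n$ be the event that, for some $i$ and all $l$, the empirical frequency of $E_{il}$ exceeds the midpoint of these two probabilities. By Hoeffding's inequality, there are $C_0,c_0>0$ such that

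$$\sup_{\theta\in K}\mathbb P_\theta(A_n^c)+\sup_{\theta\in K'}\mathbb P_\theta(A_n)\le C_0e^{-c_0n}.$$

Apply (R) to the support of $\Gamma$, and choose a radius for which the supremum in (R) is at most $e^{\gamma c_0/4}$. By compactness, all balls of this radius centred in $K$ have $\Gamma$-mass at least some $w>0$. Restricting $\Gamma$ to such a ball and using Jensen's inequality, we get

$$\mathbb E_\theta(p^n_\theta/p^n_\Gamma)^\gamma\le w^{-\gamma}e^{\gamma c_0n/4},\qquad\theta\in K.$$

For $y>0$, separating the events $A_n^c$ and $\{p_\theta^n/p_\Gamma^n>y\}$ gives

$$V_n(\nu)\le C_0e^{-c_0n}+(wy)^{-\gamma}e^{\gamma c_0n/4}+y\,C_0e^{-c_0n}.$$

The choice $y=e^{c_0n/2}$ proves the first assertion.

The same argument without $A_n$ gives

$$V_n(\nu)\le(wy)^{-\gamma}e^{\gamma c_0n/4}+y\,\nu(K').$$

With $y=\nu(K')^{-1/2}$, this tends to $0$ with $\nu(K')$ for each fixed $n$. Together with the first assertion, it proves the second. $\square$
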